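# On the Optimal Order of Smoothing of Parametric Minimax-Functions with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic regularization of a parametric convex-concave game approximates its value by a differentiable function with error $O(\varepsilon)$. We ask how small the $k$-th derivative, $k\ge3$, of an $\varepsilon$-approximation can be made. The pay-off is assumed to have bounded derivatives of orders $2,\dots,k+1$, and saddle points are assumed to exist in a fixed ball.

For unconstrained strategies we show that the $k$-th derivative of the regularized value is $O(\varepsilon^{2-3k/2})$, with a constant independent of all dimensions. Once the number of strategy variables is of order $1/\varepsilon$, no approximation of any kind does better in the worst case.

For games with $n$ strategy variables, $m$ of which are constrained, and arbitrarily many parameters, the optimal worst-case bound has order $\varepsilon^{1-k}\min\{n,\,m+1/\varepsilon\}^{k/2-1}$ for small $\varepsilon$. It is attained by adding a barrier to the regularization or by choosing its centre at random.

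*Keywords:* parametric minimax problems, generalized max-functions, regularization, smoothing, higher derivatives, barrier functions

*2020 Mathematics Subject Classification:* 90C31, 90C47, 49K35, 41A63

## 1. Introduction

Two-level and semi-infinite optimization problems lead to functions of the form

$$f(x):=\inf_{y\in\mathcal Y}\sup_{z\in\mathcal Z}F(x,y,z),\qquad x\in\mathbf X. \tag{1.1}$$

Here $\mathbf X,\mathbf Y,\mathbf Z$ are Euclidean spaces, $\mathcal Y\subset\mathbf Y$ and $\mathcal Z\subset\mathbf Z$ are closed convex sets, and $F$ is convex in $y$ and concave in $z$. Following Levitin and Tichatschke [9], we call $f$ a *parametric minimax-function*. The main example is the *generalized max-function*, the optimal value of a concave program

$$\sup\{h(x,z):\ z\in\mathcal Z,\ h_i(x,z)\le0\ (i\in S_1),\ h_i(x,z)=0\ (i\in S_2)\}. \tag{1.2}$$

Under strong duality it has the form (1.1), with $F=h-\sum_iy_ih_i$ and $\mathcal Y=\mathbb R_+^{S_1}\times\mathbb R^{S_2}$.

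Even for smooth data, $f$ may have kinks. It was proposed in [9] to replace it by

$$f(\varepsilon,x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\big\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\big\}, \tag{1.3}$$

which is continuously differentiable in $x$ and differs from $f$ by $O(\varepsilon)$. The aim is to make ordinary differential calculus available. Much of that calculus, such as the analysis of Newton-type methods or Taylor expansion in a random parameter, needs bounds for derivatives of order three and more. This raises the question studied here: *how large are the higher derivatives of (1.3), and could another approximation of the same accuracy have smaller ones?*

For second derivatives the situation is well understood. A Lipschitz function on a Hilbert space has $\varepsilon$-approximations whose gradients have Lipschitz constant $O(1/\varepsilon)$ (Lasry and Lions [8]). The use of such smoothings for max-functions is due to Nesterov [14], and for sublinear functions the optimal ones are described in [18].

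Beyond this order there is an obstruction. Nemirovskii and Semenov [13] found a Lipschitz function on the unit ball of $\ell_2$ which is not a uniform limit of functions with uniformly continuous second derivatives. Thus a dimension-free estimate has to use the structure of $f$. The usual way is to differentiate the optimality conditions and pay a factor $1/\varepsilon$ for each inversion of the Hessian. For unconstrained problems this bounds the $k$-th derivative by $O(\varepsilon^{3-2k})$. The case $k=3$ is the cubic dependence on the condition number used in second-order minimax methods, see [11, Lemma 3].

We determine the optimal order under three assumptions: the derivatives of $F$ of orders $2,\dots,k+1$ are bounded, saddle points exist in a fixed ball, and $\varepsilon$ is small. Let $n=\dim\mathbf Y+\dim\mathbf Z$. Let $m$ be the codimension of the lineality space of $\mathcal Y\times\mathcal Z$; we call it the *number of constrained variables*. For (1.2) with $\mathcal Z=\mathbf Z$ it is the number of inequalities. Our main result, Theorem 6.1, states that the best worst-case bound for the $k$-th derivative of an $\varepsilon$-approximation of $f$ is

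$$\varepsilon^{1-k}\min\{n,\ m+1/\varepsilon\}^{k/2-1}, \tag{1.4}$$

up to factors depending only on $k$. The number of parameters is unrestricted.

For $m=0$ and $n\ge1/\varepsilon$, the order (1.4) is $\varepsilon^{2-3k/2}$, and it is attained by (1.3) itself. In this range the quadratic regularization is therefore worst-case optimal among all approximations, at every order for which the data are smooth enough. For third derivatives the exponent $3$ drops to $5/2$. The gain comes from an interplay of convexity with the fourth derivative of $F$. If $F$ only has a Lipschitz Hessian, no smoothing improves on the exponent $3$.

Several of our tools are known. The control of a third derivative by convexity and a fourth derivative is Glaeser's inequality [6], used for convex functions by Nesterov [15]. Local norms and the universal barrier come from interior-point theory [16, 12]. The integral representation of this barrier is taken from Güler [7], and the use of log-concave moment bounds for barriers from Bubeck and Eldan [4]. A Tikhonov term is combined with a logarithmic barrier in [3], and extrapolation in a smoothing parameter appears in [1]. Smoothing by random linear perturbations is studied in [2]. Our lower estimates use Lindeberg's replacement method (see [5]) and, like [13], exploit the presence of many small coordinates.

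Section 2 contains the assumptions and basic properties of the regularized games. Sections 3 and 4 give the upper estimates corresponding to the two entries of the minimum in (1.4). Section 5 gives the lower estimates. In Section 6 we prove the main theorem and derive a sharp, dimension-free invariance principle for values of unconstrained games with random parameters.

## 2. Assumptions and auxiliary results

An integer $k\ge3$ is fixed. The symbols $C_k,c_k,\varepsilon_k$ denote positive constants which depend only on $k$ and may change from line to line. We put

$$w=(y,z),\quad \mathbf W=\mathbf Y\times\mathbf Z,\quad \mathcal W=\mathcal Y\times\mathcal Z,\quad Jw=(y,-z),\quad q(w)=\|y\|^2-\|z\|^2 .$$

Derivatives are measured by their norms as multilinear forms. By polarization, a symmetric $j$-linear form is bounded by its values on the diagonal, up to a factor depending only on $j$.

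**Assumption 2.1.** $\mathcal Y$ and $\mathcal Z$ are non-empty, closed and convex. The function $F$ belongs to $C^{k+1}(\mathbf X\times\mathbf W)$, and $F(x,\cdot,\cdot)$ is convex-concave on $\mathcal W$ for every $x\in\mathbf X$.

**Assumption 2.2.** For every $x\in\mathbf X$, the function $F(x,\cdot,\cdot)$ has a saddle point $w^*(x)$ on $\mathcal W$ with $\|w^*(x)\|\le1$.

**Assumption 2.3.** $\|D^jF(x,w)\|\le1$ for $2\le j\le k+1$, $x\in\mathbf X$ and $w\in\mathcal W$ with $\|w\|\le3$.

The numerical bounds are a normalization, reached by rescaling $w$ and $F$. A game satisfying Assumptions 2.1–2.3 is called *admissible*. In Sections 2–4 the game is admissible, and Assumption 2.3 is used there only for $\|w\|\le5/2$.

For $g:\mathbf X\to\mathbb R$, let $[g]_k$ be the Lipschitz constant of $D^{k-1}g$, with $[g]_k=+\infty$ if $g\notin C^{k-1}$. For $g\in C^k$ it equals $\sup\|D^kg\|$. The differences $\Delta^k_eg(x)=\sum_j(-1)^{k-j}\binom kjg(x+je)$ satisfy

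$$|\Delta_e^kg(x)|\le M\|e\|^k\qquad\forall x,e\in\mathbf X \tag{2.1}$$

with $M=[g]_k$. Conversely, if a continuous function satisfies (2.1), mollification and polarization give $[g]_k\le C_kM$. So it suffices to estimate $k$-th derivatives along lines, and such estimates pass to uniform limits. The quantity of interest is

$$M_k(f,\varepsilon):=\inf\{[g]_k:\ \sup\nolimits_x|g(x)-f(x)|\le\varepsilon\}.$$

**Definition 2.4.** Let $K$ be a closed convex set with interior points. Let $B\in C^\infty(\operatorname{int}K)$ be convex and tend to $+\infty$ at every boundary point of $K$. Write $|v|_w^2=D^2B(w)[v,v]$. We call $B$ a *$\nu$-barrier* for $K$ if, for all $w\in\operatorname{int}K$,

- (B1) $\langle\nabla B(w),w'-w\rangle\le\nu$ for all $w'\in K$;
- (B2) $w+v\in K$ whenever $|v|_w\le1$;
- (B3) $|D^jB(w)[v,\dots,v]|\le\beta_j|v|_w^j$ for all $j\ge3$.

Here $\beta_j\ge(j-1)!$ are absolute constants, fixed in the next proof.

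The zero function is a $0$-barrier for a whole space, and $-\log$ is a $1$-barrier for $\mathbb R_+$. A sum of barriers is a barrier for the product of the sets, and the parameters $\nu$ add.

**Lemma 2.5.** *Every compact convex set $K\subset\mathbb R^\nu$ with interior points has a $\nu$-barrier.*

**Proof.** Put $\sigma_w(u)=\max_{w'\in K}\langle u,w'-w\rangle$ and

$$B(w)=\log\int_{\mathbb R^\nu}e^{-\sigma_w(u)}\,du .$$

The integral is finite exactly for $w\in\operatorname{int}K$. By Fatou's lemma, $B$ tends to $+\infty$ at the boundary.

Let $U$ have the log-concave density proportional to $e^{-\sigma_w}$. Then

$$B(w+sv)-B(w)=\log\mathsf E\,e^{s\langle U,v\rangle}.$$

Thus $B$ is smooth and convex, and $D^jB(w)[v,\dots,v]$ is the $j$-th cumulant of the log-concave random variable $\langle U,v\rangle$. Its standard deviation is $|v|_w$.

A real log-concave variable deviates from its mean by more than $s$ standard deviations with probability at most $e^{1-s}$ [10, Section 5]. This gives (B3) with absolute constants. It also gives $\mathsf Ee^{\langle U,v\rangle}<\infty$ for $|v|_w<1$, and (B2) follows because $K$ is closed. Finally,

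$$\langle\nabla B(w),w'-w\rangle=\mathsf E\langle U,w'-w\rangle\le\mathsf E\,\sigma_w(U)=\nu .$$

The last equality is obtained by differentiating $\int e^{-r\sigma_w}=r^{-\nu}\int e^{-\sigma_w}$ at $r=1$. □

Until the end of Section 4 we suppose that $\mathcal Y$ and $\mathcal Z$ have interior points and carry barriers $B_Y$ and $B_Z$, whose parameters sum to $\nu$. The general case is reduced to this one in Section 6. Put

$$B(w)=B_Y(y)+B_Z(z),\qquad b(w)=B_Y(y)-B_Z(z).$$

For fixed $0<\varepsilon\le1$, a weight $t\ge0$ and a centre $a\in\mathbf W$, consider

$$F_{t,a}(x,w):=F(x,w)+\varepsilon q(w-a)+t\,b(w).$$

The game is played on $\mathcal W$ if $t=0$ and on $\operatorname{int}\mathcal W$ if $t>0$. Its value is denoted by $f_{t,a}(x)$. In particular, $f_{0,0}=f(\varepsilon,\cdot)$.

**Lemma 2.6.** *Each of these games has a unique saddle point $w_{t,a}(x)$, and the following statements hold.*

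(i) $|f_{0,a}(x)-f(x)|\le\varepsilon\|w^*(x)-a\|^2$.

(ii) *For $t>0$, the saddle point is the solution $w\in\operatorname{int}\mathcal W$ of*

$$J\nabla_wF(x,w)+2\varepsilon(w-a)+t\nabla B(w)=0. \tag{2.2}$$

*It is $C^k$ in $(x,t,a)$, and $\nabla_xf_{t,a}=\nabla_xF(x,w_{t,a})$, $\ \partial_tf_{t,a}=b(w_{t,a})$.*

(iii) $|2f_{t,a}-f_{2t,a}-f_{0,a}|\le2\nu t$ *for $t>0$.*

(iv) *If $t>0$ and $\nu t\le\varepsilon$, then $\|w_{t,0}(x)\|\le3/2$.*

**Proof.** The sum of $J\nabla_wF(x,\cdot)$ and the normal cone operator of $\mathcal W$ is maximal monotone. It remains so after adding $t\,\partial B$, whose domain is $\operatorname{int}\mathcal W$ (see [17]). Minty's theorem gives existence and uniqueness of the saddle point, as well as (2.2). The symmetric part of the Jacobian in (2.2) is at least $2\varepsilon I$, so the implicit function theorem completes the proof of (ii).

(i) We argue as in [9, Theorem 4.6]. With $a=(a_y,a_z)$,

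$$f_{0,a}(x)\le\sup_{z\in\mathcal Z}F_{0,a}(x,y^*,z)\le f(x)+\varepsilon\|y^*-a_y\|^2 .$$

The lower bound is symmetric.

(iii) Fix $x$ and $a$. Write $w_\tau=(y_\tau,z_\tau)=w_{\tau,a}(x)$ and

$$\omega(\tau):=F_{0,a}(x,w_\tau)=f_{\tau,a}-\tau\,\partial_\tau f_{\tau,a}.$$

Convexity in $y$, (2.2) and (B1) give

$$\omega(\tau)\le F_{0,a}(x,y_0,z_\tau)+\tau\langle\nabla B_Y(y_\tau),y_0-y_\tau\rangle\le f_{0,a}+\nu\tau .$$

Symmetrically, $\omega(\tau)\ge f_{0,a}-\nu\tau$. Since $\partial_\tau(f_{\tau,a}/\tau)=-\omega(\tau)/\tau^2$, we have

$$2f_{t,a}-f_{2t,a}=\int_t^{2t}\omega(\tau)\,\frac{2t}{\tau^2}\,d\tau .$$

The right-hand side is an average of $\omega$ over $[t,2t]$, which proves (iii).

(iv) Let $w=w_{t,0}(x)$. By monotonicity, $\langle J\nabla_wF(x,w),w-w^*\rangle\ge0$. Hence (2.2) and (B1) give $2\varepsilon\langle w,w-w^*\rangle\le\nu t\le\varepsilon$. Thus $\|w\|^2-\|w\|\le1/2$. □

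## 3. Higher derivatives of the regularized minimax-functions

We begin with an estimate for stationary values. It is essential that no upper bound on $G_{vv}$ is required.

**Lemma 3.1.** *Let $\mathbf V$ be a Euclidean space, and let $G(s,v)$ be $C^k$ near the origin of $\mathbb R\times\mathbf V$. Suppose that, at the origin,*

$$G_v=0,\qquad\|G_{vv}^{-1}\|\le1,\qquad\|\partial_s^i\partial_v^jG\|\le A\quad\text{for }2\le i+j\le k,\ (i,j)\ne(0,2).$$

*Let $v(s)$ be the local solution of $G_v(s,v)=0$ with $v(0)=0$. Then the $k$-th derivative of $G(s,v(s))$ at $s=0$ is bounded in terms of $k$ and $A$ alone.*

**Proof.** Differentiate $G_v(s,v(s))=0$ exactly $j$ times, where $1\le j\le k-1$. This expresses $G_{vv}v^{(j)}$ as a sum whose number of terms depends only on $j$. Each term is a partial derivative of $G$ of order between $2$ and $j+1$, different from $G_{vv}$, applied to vectors among $v',\dots,v^{(j-1)}$. By induction, $v'(0),\dots,v^{(k-1)}(0)$ are bounded in terms of $k$ and $A$. It remains to differentiate the identity $\frac d{ds}G(s,v(s))=G_s(s,v(s))$ another $k-1$ times. □

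**Theorem 3.2.** *Let the game be admissible, and let $0<t\le\varepsilon^2\le1$ and $\nu t\le\varepsilon$. Then*

$$[f_{t,0}]_k\le C_k\,t\,(\varepsilon t)^{-k/2}.$$

**Proof.** Fix $x$ and a unit vector $e\in\mathbf X$, and put $w=w_{t,0}(x)$. Define

$$\rho=\sqrt{t/\varepsilon},\qquad\ell=\sqrt{\varepsilon t}.$$

The hypotheses give

$$\ell\le\rho\le1,\qquad\ell\rho=t,\qquad\rho^4\le t. \tag{3.1}$$

Let $\mathbf V$ be the space $\mathbf W$ with the Euclidean norm

$$|v|_*^2=t^{-1}\big(\nabla^2_{yy}F_{t,0}(x,w)[v_y,v_y]-\nabla^2_{zz}F_{t,0}(x,w)[v_z,v_z]\big).$$

The contributions of $F$, $q$ and $b$ to each of the two blocks are non-negative. Hence $|v|_*\le1$ implies

$$\|v\|\le\rho,\qquad D^2B(w)[v,v]\le1,\qquad F_{yy}[v_y,v_y]\le t,\qquad-F_{zz}[v_z,v_z]\le t. \tag{3.2}$$

By (B2) and Lemma 2.6(iv), we then also have $w+v\in\mathcal W$ and $\|w+v\|\le5/2$.

We check the hypotheses of Lemma 3.1 for

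$$G(s,v)=t^{-1}F_{t,0}(x+s\ell e,\,w+v).$$

Clearly $G_v(0,0)=0$. In $G_{vv}[v,Jv]$ the mixed terms cancel, so $G_{vv}[v,Jv]=|v|_*^2$. Since $J$ is an isometry of $\mathbf V$, it follows that $\|G_{vv}^{-1}\|\le1$.

If $i\ge1$ and $i+j\ge2$, only $F$ contributes to $\partial_s^i\partial_v^jG$. By (3.1) and (3.2), this derivative has norm at most $\ell^i\rho^j/t\le\ell\rho/t=1$.

Now let $i=0$, $j\ge3$ and $|v|_*\le1$. The quadratic term does not contribute to $\partial_v^jG[v,\dots,v]$. The barrier contributes at most $\beta_j$, by (B3). For $j\ge4$, the function $F$ contributes at most $\rho^4/t\le1$.

There remains the third derivative of $F$, for which the direct bound $\rho^3/t$ is too large. Choose $u$ and $u'$, possibly equal, from the two vectors $(v_y,0)$ and $(0,v_z)$. Put

$$p(\tau)=\pm D_w^2F(x,w+\tau u')[u,u],\qquad|\tau|\le1,$$

with the sign $+$ for $u=(v_y,0)$ and the sign $-$ for $u=(0,v_z)$. Since $|u'|_*\le1$, the points $w+\tau u'$ lie in $\mathcal W$. So $p\ge0$ by Assumption 2.1. Moreover, $p(0)\le t$ and $|p''|\le\rho^4\le t$. Therefore

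$$0\le p(\pm1)\le t\pm p'(0)+t/2,$$

that is, $|D_w^3F(x,w)[u,u,u']|\le3t/2$. Expand $D_w^3F[v,v,v]$ using $v=(v_y,0)+(0,v_z)$. In each of the eight terms at least two arguments coincide, so each has the form just estimated. Hence $t^{-1}|D_w^3F[v,v,v]|\le12$.

Thus Lemma 3.1 applies with $A=C_k$. Since $G(s,v(s))=t^{-1}f_{t,0}(x+s\ell e)$, we obtain

$$|D^kf_{t,0}(x)[e,\dots,e]|\le C_k\,t\,\ell^{-k}. \qquad\square$$

**Corollary 3.3.** *For an admissible game with $\mathcal W=\mathbf W$, and for $0<\varepsilon\le1$,*

$$|f(\varepsilon,\cdot)-f|\le\varepsilon,\qquad[f(\varepsilon,\cdot)]_k\le C_k\,\varepsilon^{2-3k/2}.$$

**Proof.** Take $B=0$, $\nu=0$ and $t=\varepsilon^2$ in Theorem 3.2, and use Lemma 2.6(i). □

**Corollary 3.4.** *For an admissible game with barriers of total parameter $\nu$, and for $0<\varepsilon\le1$, put*

$$t=\frac{\varepsilon}{2(\nu+1/\varepsilon)},\qquad g=2f_{t,0}-f_{2t,0}.$$

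*Then*

$$|g-f|\le2\varepsilon,\qquad[g]_k\le C_k\,\varepsilon^{1-k}(\nu+1/\varepsilon)^{k/2-1}.$$

**Proof.** Both $t$ and $2t$ satisfy the hypotheses of Theorem 3.2. The error bound follows from Lemma 2.6(i) and (iii). □

**Remark 3.5.** For the generalized max-function (1.2) with $\mathcal Z=\mathbf Z$, one takes $B=-\sum_{i\in S_1}\log y_i$, so that $\nu=|S_1|$. Then neither the dimension of $z$ nor the number of equations enters the estimate. The combination $2f_{t,0}-f_{2t,0}$ removes the logarithmic error which the barrier would otherwise cause.

**Remark 3.6.** Suppose that $\mathcal W=\mathbf W$, that $F$ itself is strongly convex-concave with modulus $\mu\le1$, and that the bounds of Assumption 2.3 hold for all $w$. Then the proof of Theorem 3.2 applies to $F$ without regularization, with $\varepsilon=\mu/2$ and $t=\varepsilon^2$. It gives $[f]_k\le C_k\mu^{2-3k/2}$. In particular, a bounded fourth derivative improves the Lipschitz constant $O(\mu^{-3})$ of the Hessian in [11, Lemma 3] to $O(\mu^{-5/2})$.

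## 4. Regularization with a random centre

When there are few strategy variables, a better estimate is obtained by averaging over the centre of the regularization. The sets $\mathcal Y$ and $\mathcal Z$ need not be smooth, and no barrier appears in the resulting function.

**Theorem 4.1.** *Let the game be admissible, with $\dim\mathbf W\le n$. Suppose that $\mathcal W$ has interior points and lies in the ball of radius $5/2$ about the origin. Let $0<\varepsilon\le1$, let $\xi$ be a standard Gaussian vector in $\mathbf W$, and put*

$$g(x):=\mathsf E\,f_{0,\xi/\sqrt n}(x).$$

*Then*

$$|g-f|\le2\varepsilon,\qquad[g]_k\le C_k\,\varepsilon^{1-k}n^{k/2-1}.$$

**Proof.** The error bound follows from Lemma 2.6(i), because $\mathsf E\|w^*-\xi/\sqrt n\|^2\le2$.

Choose barriers by Lemma 2.5, and put $g_t=\mathsf Ef_{t,\xi/\sqrt n}$ for $t>0$. This is finite, since $\mathcal W$ is compact and the barriers are bounded below. By Lemma 2.6(iii), $2g_t-g_{2t}\to g$ uniformly as $t\to0$. So it suffices to estimate the $k$-th derivative of $g_t$ along lines, uniformly in $t$.

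*Step 1: the density of the saddle point.* Fix $x$ and a unit vector $e$, and put $\ell=\varepsilon/\sqrt n$. For $w\in\operatorname{int}\mathcal W$ define

$$T_s(w)=\frac1{2\ell}\big(J\nabla_wF(x+s\ell e,w)+2\varepsilon w+t\nabla B(w)\big),\qquad A_s=D_wT_s .$$

By (2.2), the saddle point for the parameter $x+s\ell e$ and the centre $\xi/\sqrt n$ is $T_s^{-1}(\xi)$. We have $\langle A_sv,v\rangle\ge\sqrt n\,\|v\|^2$. Hence $T_s$ is a diffeomorphism onto $\mathbf W$, $\det A_s>0$, and

$$\|A_s^{-1}\|\le n^{-1/2}. \tag{4.1}$$

The barrier does not depend on $s$. So Assumption 2.3 gives

$$\|\partial_s^jT_s\|\le\tfrac12\ell^{j-1},\qquad\|\partial_s^jA_s\|\le\tfrac12\ell^{j-1}\qquad(1\le j\le k-1). \tag{4.2}$$

The random saddle point has the density $p_s=e^{\Lambda_s}$, where

$$\Lambda_s=\text{const}-\tfrac12\|T_s\|^2+\log\det A_s .$$

Let $\mathsf E_0$ denote expectation with respect to $p_0$. Under this density, $T_0$ is a standard Gaussian vector.

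*Step 2: derivatives of $\Lambda_s$.* Let $2\le j\le k-1$. By (4.2) and $\ell\le n^{-1/2}$,

$$\big|\partial_s^j\tfrac12\|T_s\|^2\big|\le C_k+\|T_s\|/\sqrt n .$$

The derivative $\partial_s^j\log\det A_s$ is the sum of $\operatorname{tr}(A_s^{-1}\partial_s^jA_s)$ and a linear combination of traces of products of at least two factors $A_s^{-1}\partial_s^iA_s$. By (4.1) and (4.2), the first trace is at most $n\cdot n^{-1/2}\ell\le1$ in modulus. Each of the others is at most $n\cdot n^{-1}=1$. Since $\|T_s-T_0\|\le1/2$ for $|s|\le1$, we conclude that

$$|\partial_s^j\Lambda_s|\le R:=C_k\big(1+\|T_0\|/\sqrt n\big)\qquad(|s|\le1,\ 2\le j\le k-1). \tag{4.3}$$

Every moment of $R$ under $\mathsf E_0$ is bounded independently of $n$.

For the first derivative, (4.1) and (4.2) give only $|\partial_s\Lambda_s|\le\frac12(\|T_s\|+\sqrt n)$. Together with (4.3), this shows that for $|s|\le1$ and $j\le k-1$ the functions $|\partial_s^jp_s|$ are dominated by a multiple of the integrable function $e^{\|T_0\|}p_0$. This justifies differentiation under the integral sign below.

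To get a bound independent of $n$, we use that each $p_s$ has mass one. Write $\Lambda'=\partial_s\Lambda_s|_{s=0}$. Taylor's formula and (4.3) give $\Lambda_{\pm1}\ge\Lambda_0\pm\Lambda'-R$. Hence

$$\mathsf E_0\,e^{|\Lambda'|-R}\le\int(p_1+p_{-1})\,dw=2 .$$

So all moments of $\Lambda'$ are bounded independently of $n$ as well. The quotient $Q_j=(\partial_s^jp_s/p_s)|_{s=0}$ is a universal polynomial in the first $j$ derivatives of $\Lambda_s$ at $s=0$. Therefore

$$\mathsf E_0\,Q_j^2\le C_k\qquad(0\le j\le k-1). \tag{4.4}$$

*Step 3: derivatives of the value.* Put

$$\Gamma(s)=g_t(x+s\ell e),\qquad\phi_s(w)=\langle\nabla_xF(x+s\ell e,w),e\rangle,\qquad\bar\phi=\mathsf E_0\phi_0 .$$

By Lemma 2.6(ii), $\Gamma'(s)=\ell\bar\phi+\ell\int(\phi_s-\bar\phi)p_s\,dw$. Leibniz' rule gives

$$\Gamma^{(k)}(0)=\ell\sum_{i=0}^{k-1}\binom{k-1}i\,\mathsf E_0\Big[\partial_s^i(\phi_s-\bar\phi)\big|_{s=0}\,Q_{k-1-i}\Big].$$

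For $i\ge1$ we have $|\partial_s^i\phi_s|\le\ell^i\le n^{-1/2}$. For $i=0$, observe that $\phi_0\circ T_0^{-1}$ has Lipschitz constant at most $n^{-1/2}$, by Assumption 2.3 and (4.1). The Gaussian Poincaré inequality then gives $\mathsf E_0(\phi_0-\bar\phi)^2\le1/n$.

Now (4.4) and the Cauchy–Schwarz inequality yield $|\Gamma^{(k)}(0)|\le C_k\ell n^{-1/2}$. Thus the $k$-th derivative of $g_t$ in the direction $e$ is bounded by

$$C_k\ell^{1-k}n^{-1/2}=C_k\varepsilon^{1-k}n^{k/2-1}. \qquad\square$$

## 5. Lower estimates for arbitrary smoothings

An approximation error $\varepsilon$ may hide a singularity in one coordinate. The next lemma shows that, when $d$ coordinates are singular, only about $\varepsilon/d$ is available for each of them.

**Lemma 5.1.** *Let $I$ be a closed interval of length $\delta$, and suppose that $f(x)=\sum_{i=1}^d\phi(x_i)$ on the cube $I^d\subset\mathbb R^d$. Let $\Delta$ be the modulus of the $k$-th difference of $\phi$ over the $k+1$ equidistant points of $I$ which include its endpoints. If $d\Delta\ge2^{k+1}\varepsilon$, then*

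$$M_k(f,\varepsilon)\ge\frac{\varepsilon}{d\,\delta^k}.$$

**Proof.** Number the points by $j=0,\dots,k$, and give the $j$-th point the mass $2^{1-k}\binom kj$. The even points carry a probability measure $P_0$, and the odd points a probability measure $P_1$. The integrals of $f$ with respect to the product measures $P_0^d$ and $P_1^d$ differ by $2^{1-k}d\Delta$.

Let $|g-f|\le\varepsilon$. Pass from $P_0^d$ to $P_1^d$ by changing one factor at a time. By (2.1), each step changes the integral of $g$ by at most $2^{1-k}(\delta/k)^k[g]_k$. Hence

$$2^{1-k}d\Delta\le2^{1-k}d\,(\delta/k)^k[g]_k+2\varepsilon .$$

It follows that $(\delta/k)^k[g]_k\ge2^k\varepsilon/d$. □

To satisfy Assumption 2.2 for all $x$, we use two cut-off functions. Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$, and put $\vartheta(x)=\chi(\|x\|^2)x$. Then $\|\vartheta\|\le1/2$, and $\vartheta(x)=x$ for $\|x\|\le1/4$. The derivatives of $\vartheta$ are bounded independently of the dimension. Fix also a smooth, convex, non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi(1)=1$. Throughout this section, $\mathbf X=\mathbb R^d$ and $\eta=1/(2\sqrt d)$.

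**Proposition 5.2.** *There is a constant $K\ge1$, depending only on $k$, with the following property. For every $\varepsilon>0$ and every positive integer $d\le1/(K\varepsilon)$, there is an admissible game with $\mathbf Y=\{0\}$ and $\mathcal Z=\mathbb R^d$ such that*

$$M_k(f,\varepsilon)\ge c_k\,\varepsilon^{1-k}d^{k/2-1}.$$

**Proof.** For $r\in\{3,4\}$ and $0<\mu\le1$, consider the function

$$F(x,z)=\lambda\Big(\langle\vartheta(x),z\rangle-\frac\mu r\sum_{i=1}^d|z_i|^r-\psi(\|z\|^2)\Big), \tag{5.1}$$

which is concave in $z$. The case $r=3$ will be used in Proposition 5.4. For $\|z\|\ge1$ we have $\psi(\|z\|^2)\ge\|z\|^2$, and therefore $F(x,z)<0=F(x,0)$. So the maximum is attained in the unit ball.

For $j\ge2$ and any vectors $v^1,\dots,v^j$, we have $\sum_i|v_i^1\cdots v_i^j|\le\|v^1\|\cdots\|v^j\|$. Hence, for $r=4$, Assumption 2.3 holds with some $\lambda\in(0,1]$ depending only on $k$.

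Let $\delta=\mu\eta^{r-1}$ and $I=[0,\delta]$. On $I^d$ we have $\|x\|\le1/4$, so $\vartheta(x)=x$. If the term $\psi$ is omitted, the maximizer is $z_i=(x_i/\mu)^{1/(r-1)}\le\eta$. This point has norm at most $1/2$, so $\psi$ vanishes there, and it is also the maximizer of (5.1). Consequently,

$$f(x)=\lambda\,\frac{r-1}r\,\mu^{-1/(r-1)}\sum_{i=1}^dx_i^{r/(r-1)}\qquad(x\in I^d).$$

The $k$-th derivative of $s^{r/(r-1)}$ has no zero for $s>0$. By homogeneity, the quantity $\Delta$ of Lemma 5.1 is therefore

$$\Delta=\gamma\mu\eta^r, \tag{5.2}$$

where $\gamma>0$ depends only on $k$, $r$ and $\lambda$.

Take $r=4$, $K=\max\{1,2^{k+5}/\gamma\}$ and $\mu=K\varepsilon d\le1$. Then

$$d\Delta=\frac{\gamma\mu}{16d}\ge2^{k+1}\varepsilon,\qquad\delta=\frac{K\varepsilon}{8\sqrt d},$$

and Lemma 5.1 gives the assertion. □

**Proposition 5.3.** *For $0<\varepsilon\le\varepsilon_k$ and every $d\ge1$, there is a linear program with $d$ variables and $2d$ inequalities whose Lagrange function defines an admissible game, and whose value satisfies*

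$$M_k(f,\varepsilon)\ge c_k\,\varepsilon^{1-k}d^{k/2-1}.$$

**Proof.** Maximize $\eta\sum_iz_i$ subject to $z\le0$ and $z\le\vartheta(x)$. After multiplying all data by $\lambda>0$, the Lagrange function is

$$F=\lambda\Big(\eta\sum_iz_i-\langle y',z\rangle-\langle y'',z-\vartheta(x)\rangle\Big),\qquad y',y''\ge0 .$$

A saddle point is given by $z_i=\min\{0,\vartheta_i(x)\}$, with $(y_i',y_i'')=(\eta,0)$ if $\vartheta_i(x)\ge0$ and $(y_i',y_i'')=(0,\eta)$ otherwise. Its squared norm is at most $1/2$. Assumption 2.3 holds for some $\lambda$ depending only on $k$.

Take

$$\delta=\frac{k2^{k+2}\varepsilon}{\lambda\sqrt d},\qquad I=[-\delta/k,\ \delta-\delta/k].$$

For $\varepsilon\le\varepsilon_k$, the cube $I^d$ lies in the ball of radius $1/4$. On this cube, $f(x)=\lambda\eta\sum_i\min\{0,x_i\}$. Only the first of the equidistant points contributes to the difference, so $\Delta=\lambda\eta\delta/k$ and $d\Delta=2^{k+1}\varepsilon$. Now apply Lemma 5.1. □

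The next statement shows that the bound on the fourth derivative cannot be dropped.

**Proposition 5.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon$ there is an unconstrained convex-concave game such that Assumption 2.2 holds, $D^2F$ has norm and Lipschitz constant at most $1$ on $\{\|w\|\le3\}$, and*

$$M_3(f,\varepsilon)\ge c\,\varepsilon^{-3}.$$

**Proof.** Take (5.1) with $r=k=3$ and $\mu=1$. The Hessian of $\sum|z_i|^3$ has Lipschitz constant $6$, so the bounds on $D^2F$ hold for an absolute constant $\lambda$. By (5.2), $d\Delta=\gamma/(8\sqrt d)$. This is at least $16\varepsilon$ for $d=\lfloor(\gamma/(128\varepsilon))^2\rfloor$. Since $\delta=1/(4d)$, Lemma 5.1 gives $M_3(f,\varepsilon)\ge64\,\varepsilon d^2$. □

## 6. The optimal order of smoothing

Let $M_k(\varepsilon;n,m)$ be the supremum of $M_k(f,\varepsilon)$ over all admissible games with at most $n$ strategy variables, at most $m$ constrained variables and any number of parameters.

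**Theorem 6.1.** *Let $k\ge3$, $n\ge1$, $0\le m\le n$ and $0<\varepsilon\le\varepsilon_k$. Put $N=\min\{n,\ m+1/\varepsilon\}$. Then*

$$c_k\,\varepsilon^{1-k}N^{k/2-1}\le M_k(\varepsilon;n,m)\le C_k\,\varepsilon^{1-k}N^{k/2-1}.$$

*The lower estimate already holds for generalized max-functions with $\mathcal Z=\mathbf Z$.*

**Proof.** *Upper estimate.* Replacing $\mathcal Y$ and $\mathcal Z$ by closed convex subsets whose product contains all the points $w^*(x)$ changes neither $f$ nor admissibility.

After such a replacement we can arrange that the sets have interior points. Restrict the game to the affine hull of $\mathcal W$, and move the origin to the point $w_0$ of least norm in this hull. We have $\|w_0\|\le1$, and $\|w\|^2=\|w_0\|^2+\|w-w_0\|^2$ on the hull. So Assumption 2.2 is preserved, and Assumption 2.3 remains valid for the radius $5/2$, which is all that Sections 3 and 4 use. If the hull is a single point, then $[f]_k\le1$ and there is nothing to prove.

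We make two different replacements. For the first, write $\mathcal Y=\mathcal Y_0+\mathbf L$, where $\mathbf L$ is the lineality space and $\mathcal Y_0\subset\mathbf L^\perp$. Intersect $\mathcal Y_0$ with the unit ball, and treat $\mathcal Z$ in the same way. After the reduction above, each strategy set is the product of a compact convex set and a subspace. Lemma 2.5 provides barriers with $\nu\le m$. Corollary 3.4, with $\varepsilon/2$ in place of $\varepsilon$, gives

$$M_k(f,\varepsilon)\le C_k\,\varepsilon^{1-k}(m+1/\varepsilon)^{k/2-1}.$$

For the second, intersect $\mathcal Y$ and $\mathcal Z$ themselves with the unit balls. Theorem 4.1, again with $\varepsilon/2$, gives

$$M_k(f,\varepsilon)\le C_k\,\varepsilon^{1-k}n^{k/2-1}.$$

*Lower estimate.* Let $\varepsilon\le1/K$, and apply Proposition 5.2 with $d_1=\min\{n,\lfloor1/(K\varepsilon)\rfloor\}\ge1$. Put $d_2=\lfloor m/3\rfloor$. If $d_2\ge1$, apply also Proposition 5.3 with $d=d_2$. That game has $3d_2\le n$ strategy variables, of which $2d_2\le m$ are constrained. The assertion follows from

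$$N\le m+\min\{n,1/\varepsilon\}\le(5+2K)\max\{d_1,d_2\}. \qquad\square$$

Together with Corollary 3.3, this settles the question for the original regularization.

**Corollary 6.2.** *Let $0<\varepsilon\le\varepsilon_k$. On the class of admissible unconstrained games with at most $n$ strategy variables, where $n\ge1/\varepsilon$, the function (1.3) attains the optimal worst-case order $\varepsilon^{2-3k/2}$ among all approximations with error at most $\varepsilon$.*

**Remark 6.3.** For $n$ much smaller than $1/\varepsilon$, the function (1.3) is not optimal. Take (5.1) with $r=4$ and $d=\mu=1$. For $\varepsilon\le1/4$ and $|x|\le\varepsilon^{3/2}$,

$$f(\varepsilon,x)=\varepsilon^2\varphi(\varepsilon^{-3/2}x),\qquad\varphi(s)=\max_\tau\{\lambda s\tau-\lambda\tau^4/4-\tau^2\}.$$

The function $\varphi$ is real analytic and grows like $|s|^{4/3}$, so it is not a polynomial. Hence $[f(\varepsilon,\cdot)]_k\ge c_k\varepsilon^{2-3k/2}$ already for $n=1$, whereas the random centre gives $O(\varepsilon^{1-k})$.

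We close with an application to random parameters. It bounds the effect on the expected value of the game when a sum of small independent perturbations is replaced by another sum with the same means and covariances, for instance a Gaussian one.

**Corollary 6.4.** *Let $f$ be the value of an unconstrained game which is admissible for $k=3$. Let $X=\sum_iX_i$ and $X'=\sum_iX_i'$ be finite sums of independent random vectors in $\mathbf X$, where $X_i$ and $X_i'$ have the same mean and covariance for each $i$. If*

$$\beta:=\sum_i\big(\mathsf E\|X_i\|^3+\mathsf E\|X_i'\|^3\big)\le1,$$

*then*

$$|\mathsf Ef(X)-\mathsf Ef(X')|\le C\beta^{2/7}$$

*with an absolute constant $C$. No larger exponent is valid uniformly in the dimensions.*

**Proof.** Take the two families independent of each other, and replace the summands one at a time in $\mathsf Ef(\varepsilon,X)$. The Taylor terms of order at most two cancel. So Corollary 3.3 gives

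$$|\mathsf Ef(X)-\mathsf Ef(X')|\le2\varepsilon+C\varepsilon^{-5/2}\beta .$$

If $\beta>0$, choose $\varepsilon=\beta^{2/7}$. The case $\beta=0$ is trivial.

For sharpness, take the game of Proposition 5.2 with $k=3$ and $d=\lfloor1/(K\varepsilon)\rfloor$. Let $X_i$ and $X_i'$ be multiples of the $i$-th coordinate vector, with coefficients distributed according to the measures $P_0$ and $P_1$ of Lemma 5.1. Their first two moments agree, because third differences annihilate quadratic polynomials. The expectations of $f$ differ by $d\Delta/4\ge4\varepsilon$, while $\beta\le2d\delta^3\le C\varepsilon^{7/2}$. Now let $\varepsilon\to0$. □
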